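# Stable Inversion of Deterministic Diffusion-Model Samplers: An Order Barrier and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow ODE is a bijection between noise and data. After rescaling, its inverse, the encoder, is 1-Lipschitz for every data distribution. We ask which discretized samplers keep a well-conditioned inverse. The Heun sampler does, whenever the learned denoiser is monotone. This gives a second-order Wasserstein bound in latent space with no exponential factor and no Lipschitz assumption. No explicit Runge–Kutta sampler of order three or more does: even with the exact score, the Lipschitz constant of its inverse can be exponential in the number $N$ of steps. For Adams samplers of order at least three that store $L$ past evaluations, we show that the best worst-case constant is $\exp(\Theta(N/L^3))$. A memory of order $N^{1/3}$ is thus necessary and sufficient, and it yields stably invertible samplers of arbitrary order with one evaluation per step.

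**Keywords:** diffusion models, probability flow ODE, inversion, Heun method, order barriers, Wasserstein distance.

## 1. Introduction

A deterministic diffusion sampler is a map $\Phi$ that turns a Gaussian seed of variance $T$ into a sample at noise level $\epsilon$ (Song et al., 2021; Karras et al., 2022). Editing and interpolation use this map backwards: they look for the seed that produces a given data point. We study when this seed exists, is unique and depends stably on the point, and whether the seeds of real data are nearly Gaussian.

### 1.1 Convergence and Inversion of Deterministic Samplers

Beyler and Bach (2025) bound the Wasserstein error of the Euler and Heun samplers for data in a ball of radius $R$. Their analysis starts from
$$-\frac1t I\preccurlyeq\nabla^2\log p_t\preccurlyeq\Big(\frac{R^2}{t^2}-\frac1t\Big)I. \tag{1}$$
Errors are carried forward with the upper inequality, at a cost exponential in $R^2/\epsilon$. The Heun bound of Vardanyan and Dalalyan (2026) is likewise exponential in a bound on the conditional covariance. Brosse and Dalalyan (2026) use an amplification factor measured a posteriori. Some control of propagation is unavoidable, since a small score error alone does not imply Wasserstein convergence (Zhou, 2026).

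The lower inequality in (1) does not involve the data. It makes the inverse of the exact flow Lipschitz (see Mikulincer and Shenfeld, 2023), which suggests carrying errors backwards. For this, the *discrete* sampler needs a stable inverse. That is known for an Euler step (Zhao et al., 2026, Theorem 3; see also Verbii, 2026). At higher order, existing work gives inversion algorithms (Hong et al., 2024) or solvers that are reversible in an enlarged state space (Kidger et al., 2021; Wallace et al., 2023). We know of no guarantee uniform over data distributions, and of no obstruction.

### 1.2 Wasserstein Distance in Latent Space

Let $X_\epsilon$ be the data at noise level $\epsilon$. We define the *condition number* and the *backward error* of a sampler by
$$\kappa(\Phi)=\sqrt{\frac\epsilon T}\,\sup_{x\ne y}\frac{\|x-y\|}{\|\Phi(x)-\Phi(y)\|},\qquad 
\mathcal E(\Phi)=W_2\Big(\mathcal L\big(\Phi^{-1}(X_\epsilon)/\sqrt T\big),\mathcal N(0,I)\Big).$$
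If $\Phi$ is continuous and $\kappa(\Phi)<\infty$, then $\Phi$ is a homeomorphism of $\mathbb R^d$. Indeed, it is injective, its range is closed, and its range is open by invariance of domain.

The backward error measures how far the law of the seed must be moved for the sampler to produce the target *exactly*. It differs from the forward error $W_2(\mathcal L(\Phi(\text{seed})),\mathcal L(X_\epsilon))$, and does not control it without a Lipschitz bound on $\Phi$.

### 1.3 Contributions

- The Heun sampler has $\kappa\le\sqrt2$. Its backward error is of second order, with universal constants and with the score error measured on the true process (Proposition 7).
- Every explicit Runge–Kutta sampler of order at least three can have $\kappa\ge\exp(cR^2/\epsilon)$ with an exact score. So can every two-stage second-order sampler except Heun's (Proposition 8).
- For Adams samplers of order at least three and memory $L$, the optimal worst-case $\kappa$ is $\exp(\Theta(N/L^3))$, up to a constant factor. Taking $L\approx N^{1/3}$ gives backward error bounds of arbitrary order (Propositions 9 and 10).
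- With fixed memory and order at least three, an exponentially small score error can destroy invertibility or make the backward error exponentially large (Proposition 11).

### 1.4 Notation

We write $\mathcal L(Y)$ for the law of $Y$, $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$, and $\preccurlyeq$ for the Loewner order. Tensors carry their operator norm. The positive constants $c,C$ may change from line to line. All proofs are in the appendices.

## 2. Preliminaries: Algorithms

### 2.1 The Probability Flow

Let $X_t=X+B_t$, where $B$ is a Brownian motion in $\mathbb R^d$ independent of $X$, and let $p_t$ be its density. The score and the denoiser are
$$s(t,x)=\nabla\log p_t(x),\qquad D(t,x)=x+ts(t,x)=\mathbb E[X\mid X_t=x].$$
We recall that $\nabla D(t,x)=\operatorname{cov}(X\mid X_t=x)/t$. Fix $0<\epsilon<T$. The solution of
$$\dot x(t)=-\tfrac12s(t,x(t)),\qquad x(T)=X_T,$$
has density $p_t$ at each $t\in[\epsilon,T]$ (Song et al., 2021). In the variables $u=t^{-1/2}$ and $z=ux$, the equation becomes $dz/du=D(u^{-2},z/u)$. Since $D$ is monotone, trajectories $z$ never approach each other, so the exact flow has $\kappa\le1$.

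The learned score is $s_\theta$. We set $D_\theta(t,x)=x+ts_\theta(t,x)$ and $\varepsilon(t)=\|(s-s_\theta)(t,X_t)\|_{L_2}$.

### 2.2 Sampling Algorithms

**Algorithm 1 (Heun).** Take a grid $T=t_0>\dots>t_N=\epsilon$, and put $h_n=t_n-t_{n+1}$ and $\eta_n=h_n/t_{n+1}$. Step $n$ is
$$H_n(x)=x+\tfrac{h_n}4\Big[s_\theta(t_n,x)+s_\theta\big(t_{n+1},\,x+\tfrac{h_n}2s_\theta(t_n,x)\big)\Big].$$
On a uniform grid, this is the Heun sampler of Beyler and Bach (2025).

**Algorithm 2 (Runge–Kutta).** Take an explicit tableau $(a_{ij},b_j)$ with $m$ stages. Its nodes $c_i=\sum_{j<i}a_{ij}$ are assumed to lie in $[0,1]$. With $h=(T-\epsilon)/N$ and $t_n=T-nh$, step $n$ is
$$y_i=x+\tfrac h2\sum_{j<i}a_{ij}s_\theta(t_n-c_jh,y_j),\qquad x^+=x+\tfrac h2\sum_jb_js_\theta(t_n-c_jh,y_j).$$
Without changing the sampler, we merge stages with identical rows and delete trailing stages of weight zero. The rows are then distinct and $b_m\neq0$. Order three implies $\sum_ib_ic_i^k=1/(k+1)$ for $k=0,1,2$.

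**Algorithm 3 (Adams).** Let $\Lambda=\frac12\log(T/\epsilon)$, $\gamma\ge1$ and $u(\tau)=T^{-1/2}e^{\Lambda\tau^\gamma}$. Put $u_n=u(n/N)$, $t_n=u_n^{-2}$ and $\omega_n=u'(n/N)/N$. Starting from $z_0=x/\sqrt T$, iterate
$$z_{n+1}=z_n+\sum_{j=0}^{L-1}\beta_jk_{n-j},\qquad k_n=\omega_nD_\theta(t_n,z_n/u_n),$$
with $k_n=0$ for $n<0$, and return $\sqrt\epsilon\,z_N$. We call $L$ the *memory*. The weights have *order* $q$ if $\sum_j\beta_j(-j)^k=1/(k+1)$ for $0\le k<q$. This is a constant-coefficient form of the multistep solvers of Lu et al. (2022).

## 3. Controlling the Sources of Backward Error

Our upper bounds use two assumptions.

> **Assumption A.** $\|X\|\le R$ almost surely.
>
> **Assumption B.** For each $t$, the map $D_\theta(t,\cdot)$ is continuous and monotone: $\langle D_\theta(t,x)-D_\theta(t,y),x-y\rangle\ge0$.

Assumption B is the lower half of (1), imposed on the learned score. It holds for the exact denoiser of any distribution and for gradients of smooth convex functions. The training loss alone does not enforce it.

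### 3.1 Backward Propagation of Errors

**Lemma 1.** *Under Assumption B, let $H$ be a Heun step from $t$ to $t'=t-h$, with $\eta=h/t'\le1$. For any points $x,y,x^+$, set*
$$\delta_1=y-x-\tfrac h2s_\theta(t,x),\qquad \delta_2=2x^+-x-y-\tfrac h2s_\theta(t',y).$$
*Then, for every $\hat x$,*
$$\frac{\|x-\hat x\|}{\sqrt t}\le\frac{\|x^+-H(\hat x)\|+\|\delta_2\|/2}{\sqrt{t'(1-\eta^2/4)}}+\frac{2\|\delta_1\|}{\sqrt t}.$$

The inverse of a Heun step is a two-stage Lobatto IIIC step. The case $\delta_1=\delta_2=0$ is a version of the classical B-stability of that method (Hairer and Wanner, 1996).

For higher orders, we take the second-order weights $(\frac32,-\frac12)$ and spread the necessary correction thinly over a long past.

**Lemma 2.** *For each $q\ge3$ there are $L_q,C_q$ with the following property. For $L\ge L_q$, there are weights of order $q$ and memory $L$ with $\sum_j|\beta_j|\le3$ and $\sum_j|\beta_j|j^q\le C_qL^{q-2}$, such that the relations*
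$$\xi_{n+1}=\xi_n+\sum_j\beta_jk_{n-j}+\rho_n,\qquad\langle k_n,\xi_n\rangle\ge0\qquad(0\le n<N),$$
*with $k_n=0$ for $n<0$, imply*
$$\|\xi_0\|^2\le e^{C_qN/L^3}\Big(16\|\xi_N\|^2+C_qL^3\sum_n\|\rho_n\|^2\Big).$$

### 3.2 Control of the Discretization Error

Derivatives along the true process can be bounded by moments of the noise alone. Brosse and Dalalyan (2026) do this for the acceleration, and we need all orders. Let
$$M_k(t,x)=\mathbb E\big[(1+\|X-x\|/\sqrt t)^k\mid X_t=x\big].$$

**Lemma 3.** *Under Assumption A, for $j\ge0$ and $k,p\ge1$, with constants depending only on $j,k,p$,*
$$\|\partial_t^j\nabla^k\log p_t\|\le Ct^{-j-k/2}M_{2j+k},\qquad\|M_k(t,X_t)\|_{L_p}\le Cd^{k/2},\qquad\|x^{(k)}(t)\|_{L_p}\le C(d/t)^{k-1/2}.$$

### 3.3 Control of the Score Error at the Predictor

The second Heun query does not follow the true process. Beyler and Bach (2025) handle it with a Lipschitz bound. We use a density comparison, related to the identity of Zhao et al. (2026, Theorem 3).

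**Lemma 4.** *Under Assumption A, let $0\le r\le h<t$ and $\eta=h/(t-h)$. Put $F_r(x)=x+\frac r2s(t,x)$ and $Q(x)=\mathbb E[\|X-x\|^2\mid X_t=x]/t$. For every measurable $f\ge0$,*
$$\mathbb E\big[\mathbf 1_{\eta Q(X_t)\le1}\,f(F_r(X_t))\big]\le2\,\mathbb Ef(X_{t-r}).$$

## 4. Proof Strategy and Tools for the Lower Bounds

For the upper bounds, we compare the exact trajectory with the discrete trajectory that *ends* at the same point. Local errors are evaluated on the true process and carried back to time $T$ by Lemma 1 or Lemma 2. Since $x(T)=X+B_T$,
$$\mathcal E(\Phi)\le T^{-1/2}\big(\|X\|_{L_2}+\|\Phi^{-1}(x(\epsilon))-x(T)\|_{L_2}\big). \tag{2}$$

For the lower bounds, we find positive semi-definite Jacobians for which the linearized sampler contracts some direction. We then construct a data distribution having these Jacobians.

### 4.1 When Does a Scheme Contract?

Given a tableau with $m$ stages and matrices $Z_1,\dots,Z_m$, define $J(Z)$ by
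$$\xi_i=\xi+\sum_{j<i}a_{ij}k_j,\qquad k_i=Z_i\xi_i,\qquad J(Z)\xi=\xi+\sum_jb_jk_j.$$

**Lemma 5.** *Suppose that $K\|J(Z)\xi\|^2\ge\|\xi\|^2$ for all $\xi\in\mathbb R^{m+1}$ and all $Z_i\succcurlyeq0$. Then there are numbers $\mu_i\ge0$ and Euclidean vectors $W_0,\dots,W_m$ such that, for $1\le i\le m$ and $1\le j<i$,*
$$\|W_0\|^2=K-1,\quad\|W_i\|^2=Kb_i^2,\quad\langle W_0,W_i\rangle=Kb_i-\mu_i,\quad\langle W_i,W_j\rangle=Kb_ib_j-\mu_ia_{ij}.$$

For $K=1$, this is algebraic stability of the inverse scheme (Burrage and Butcher, 1979; Crouzeix, 1979). The cube-root law requires $K>1$.

### 4.2 Exact Scores Can Have Arbitrary Jacobians

We number all the score queries of a sampler in order, and write $t_{(i)}$ for the noise level of query $i$.

**Lemma 6.** *Consider Algorithm 3, or Algorithm 2 with $\epsilon=1$ and $N$ larger than a constant depending on the tableau and $T$. Attach to each query $i$ a positive definite $d'\times d'$ matrix $S_i$. There are a finitely supported $X\in\mathbb R^{d'+3}$ and a seed such that, when the sampler uses the exact score, $\nabla D$ at query $i$ preserves $\mathbb R^{d'}\times\{0\}$ and acts on it as $S_i/t_{(i)}$.*

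*For Algorithm 2, if $C_0^{-1}NI\preccurlyeq S_i\preccurlyeq C_0NI$, we can also ensure $\|X\|^2\le CN$, where $C$ depends only on the tableau, $T$, $d'$ and $C_0$.*

## 5. Guarantees and Barriers for Inversion

### 5.1 Heun Sampler

**Proposition 7.** *Under Assumptions A and B, suppose that $\eta_n\le1$ for all $n$ and $\sum_n\eta_n^2\le2$. Then Algorithm 1 is a homeomorphism, $\kappa(\Phi)\le\sqrt2$, and, for a universal constant $C$,*
$$\mathcal E(\Phi)\le\underbrace{\frac{\|X\|_{L_2}}{\sqrt T}}_{\text{initialization}}+\underbrace{Cd^{5/2}\sum_{n<N}\eta_n^3}_{\text{discretization}}+\underbrace{C\sum_{n<N}h_n\frac{\varepsilon(t_n)+\varepsilon(t_{n+1})}{\sqrt{t_n}}}_{\text{score}}.$$

**Choice of grid.** Every uniform grid with $h\le\epsilon$ is admissible, and gives a discretization term $O(d^{5/2}h^2/\epsilon^2)$. A geometric grid with $N\ge C(1+\log^2(T/\epsilon))$ gives $O(d^{5/2}\log^3(T/\epsilon)/N^2)$. The radius $R$ does not appear.

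### 5.2 Runge–Kutta Samplers

**Proposition 8.** *Fix $T/\epsilon>1$ and a tableau which either has order at least three, or has two stages and order two and is not Heun's. There are $c,C>0$ such that, for all large $N$, some finitely supported $X\in\mathbb R^{m+4}$ with $\|X\|^2\le CN\epsilon$ makes Algorithm 2, run with the exact score, satisfy*
$$\kappa(\Phi)\ge e^{cN}.$$

With $R^2=CN\epsilon$, this reads $\kappa(\Phi)\ge\exp(c'R^2/\epsilon)$ at a step size $h\asymp\epsilon^2/R^2$. These schemes bring the exponential of the forward analysis into the encoder, where the exact flow has none.

**Singular Jacobians.** For the explicit midpoint method and the classical fourth-order method, one can even have $\kappa(\Phi)=\infty$ (Appendix A.8).

### 5.3 Adams Samplers

**Proposition 9.** *There is a universal $c>0$ with the following property. For all weights of order at least three and memory $L$, and all $N\ge5L$, some finitely supported $X\in\mathbb R^{3L+4}$ makes Algorithm 3, run with the exact score, satisfy*
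$$\kappa(\Phi)\ge\exp(cN/L^3).$$

**Proposition 10.** *Under Assumptions A and B, Algorithm 3 with the weights of Lemma 2 is a homeomorphism, and*
$$\kappa(\Phi)\le4\exp(C_qN/L^3).$$
*If moreover $\gamma=q+2$ and $L=\lceil N^{1/3}\rceil\ge L_q$, then*
$$\mathcal E(\Phi)\le\underbrace{\frac R{\sqrt T}}_{\text{initialization}}+\underbrace{C_q(1+\Lambda)^{q+1}\frac{d^{q+1/2}+R/\sqrt\epsilon}{N^{2(q+1)/3}}}_{\text{discretization}}+\underbrace{C_q\Lambda\Big(\frac1N\sum_{n<N}t_n\varepsilon(t_n)^2\Big)^{1/2}}_{\text{score}}.$$

When the memory is fixed, the Wasserstein guarantee itself fails.

**Proposition 11.** *Fix $\epsilon,T,\gamma$ and weights of order at least three, and let $X=0\in\mathbb R^2$. There is $c>0$ such that, for all large $N$, there is a smooth, globally Lipschitz score satisfying Assumption B and $\max_n\varepsilon(t_n)\le e^{-cN}$, for which Algorithm 3 either is not a homeomorphism or has $\mathcal E(\Phi)\ge e^{cN}$.*

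With the same score and grid, the Heun sampler has $\mathcal E(\Phi)=O(N^{-2})$ by Proposition 7.

### 5.4 Discussion

Propositions 8 and 9 concern the worst seed, which in our construction lies far in the tail. Proposition 11 is an average statement, but it uses a learned score and covers only Adams samplers. The constructions for Propositions 9 and 11 do not use the first $L$ steps, so changing the weights during start-up does not help.

### 5.5 Comparison with Previous Works

The forward bounds of Section 1.1 need an upper bound on how much the dynamics expands, and their constants grow exponentially with it. Propositions 7 and 10 allow arbitrary expansion, because they measure the error on seeds. Proposition 7 keeps the weight $t^{-1/2}$ that Beyler and Bach (2025) put on the score error, and it needs no estimate of the error on the score's Jacobian.

Proposition 9 is akin to the second barrier of Dahlquist (1963) and to the trade-off between stability and error constants of Jeltsch and Nevanlinna (1982). The energy used for Lemma 2 is an indefinite analogue of a G-stability norm (Hairer and Wanner, 1996). Those results concern initial value problems, whereas inverting a multistep sampler is a boundary value problem. Proposition 8 has no counterpart for general implicit Runge–Kutta methods, which can be B-stable at every order. To our knowledge, this barrier, the $N/L^3$ law and Lemma 6 are new.

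## 6. Conclusion

Among explicit Runge–Kutta samplers, stable inversion for all data stops at order two, and Heun's method attains that order. Adams samplers can go further exactly when their memory is at least of order $N^{1/3}$. We have not studied the cost of computing the inverse, and we have not optimized the powers of $d$. It also remains open how well trained denoisers satisfy Assumption B.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Put $a=1-h/(2t)$ and $a'=1-h/(2t')$. Both are at least $1/2$, and $aa't=t'(1-\eta^2/4)$. By Assumption B, the maps $F=I+\frac h2s_\theta(t,\cdot)$ and $F'=I+\frac h2s_\theta(t',\cdot)$ are strongly monotone with constants $a$ and $a'$. Moreover $H=\frac12(I+F'\circ F)$.

Let $\xi=x-\hat x$, $\zeta=y-F(\hat x)$ and $\xi^+=x^+-H(\hat x)$. Strong monotonicity gives
$$\langle\zeta-\delta_1,\xi\rangle\ge a\|\xi\|^2,\qquad\langle2\xi^+-\xi-\delta_2,\zeta\rangle\ge a'\|\zeta\|^2.$$
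The terms $\langle\zeta,\xi\rangle$ cancel when we add these inequalities. Maximizing over $\zeta$ yields
$$a\|\xi\|^2\le\|\xi^+-\delta_2/2\|^2/a'+\|\delta_1\|\|\xi\|.$$
Hence $\|\xi\|\le\|\xi^+-\delta_2/2\|/\sqrt{aa'}+\|\delta_1\|/a$. ∎

### A.2 Proof of Lemma 2

**The weights.** Take $\beta=(\frac32,-\frac12,0,\dots,0)+\pi$, where $\pi_j=L^{-1}\sum_{l<q}\alpha_l(j/L)^l$ for $0\le j<L$. The order conditions read $\sum_j\pi_jj^k=m_k$ for $k<q$, with $m_0=m_1=0$ and $|m_k|\le1$. Equivalently,
$$\sum_{l<q}\Big(\frac1L\sum_j(j/L)^{k+l}\Big)\alpha_l=m_kL^{-k}=O(L^{-2}).$$
The matrix of this system converges to the invertible Hilbert matrix, so $\alpha=O_q(L^{-2})$ for large $L$. Extend $\pi$ by zero and write $\Delta f_n=f_n-f_{n-1}$. For some $A=A_q\ge1$,
$$\max_j|\pi_j|\le AL^{-3},\qquad\sum_j|\Delta\pi_j|\le AL^{-3}.$$
The stated bounds on $\beta$ follow. Set $\nu=40AL^{-3}$. Below, $L$ is large in terms of $q$.

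**An energy inequality.** Let $g=\rho+\pi*k$ and $v_n=\xi_{n+1}-\frac12k_n$. For $n<0$, put $v_n=\xi_0$ and $g_n=\rho_n=0$. Then $\Delta v=k+g$. With $V_n=\|v_n\|^2-\frac12\|k_n\|^2$, expanding $v_n-g_n=v_{n-1}+k_n$ gives, for $n\geq 0$,
$$\|v_n-g_n\|^2-\tfrac12\|k_n\|^2-V_{n-1}=2\langle\xi_n,k_n\rangle+\tfrac12\|\Delta k_n\|^2.$$
Therefore, for all $n<N$,
$$\Delta V_n\ge\tfrac12\|\Delta k_n\|^2-2\|v_n\|\|g_n\|-\|g_n\|^2.$$
Also, $V_{N-1}=\|\xi_N\|^2-\langle\xi_N,k_{N-1}\rangle-\frac14\|k_{N-1}\|^2\le2\|\xi_N\|^2$.

Define $|f|^2=\sum_{-\infty<n<N}(1-\nu)^{N-1-n}\|f_n\|^2$. Summing with these weights gives
$$2\|\xi_N\|^2\ge\nu\big(|v|^2-\tfrac12|k|^2\big)+\tfrac{1-\nu}2|\Delta k|^2-2|v||g|-|g|^2. \tag{3}$$

**Absorbing $k$.** A delay by $j$ indices has norm at most $(1-\nu)^{-j/2}$ for $|\cdot|$. The identity
$$4k_n=v_n-v_{n-4}-\sum_{j=0}^3g_{n-j}+\sum_{j=0}^3(k_n-k_{n-j})$$
gives $|k|\le0.6|v|+C|g|+C|\Delta k|$ when $\nu\le1/10$. Thus $|k|^2\le|v|^2+C|g|^2+C|\Delta k|^2$. For small $\nu$, (3) now implies
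$$2\|\xi_N\|^2\ge\tfrac\nu2|v|^2-2|v||g|-2|g|^2\ge\tfrac\nu4|v|^2-\tfrac6\nu|g|^2.$$

**Absorbing $g$.** We have $g=\rho+(\Delta\pi)*v-\pi*g$, and delays by at most $L$ have norm at most $2$. Hence $|g|\le|\rho|+2AL^{-3}|v|+2AL^{-2}|g|$, and so $|g|\le2|\rho|+\frac\nu{10}|v|$. Substituting,
$$2\|\xi_N\|^2\ge\tfrac\nu8|v|^2-\tfrac{48}\nu|\rho|^2.$$
The negative indices alone give $\nu|v|^2\ge(1-\nu)^N\|\xi_0\|^2$, which concludes the proof. ∎

### A.3 Proof of Lemma 3

Up to a function of $t$, $\log p_t(x)$ equals $\log\mathbb Ee^{\psi}$, where $\psi=-\|x-X\|^2/(2t)$. Give weight $2$ to $\partial_t$ and weight $1$ to a derivative in a unit spatial direction. A derivative of $\psi$ of total weight $w\geq 1$ is bounded by $Ct^{-w/2}(1+\|X-x\|/\sqrt t)^w$.

By induction, a derivative of $\log\mathbb Ee^\psi$ of weight $w$ is a universal linear combination of products of conditional expectations of products of derivatives of $\psi$. In each term, the weights add up to $w$. Hölder's inequality gives $M_aM_b\le M_{a+b}$, which proves the first bound.

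The second bound follows from Jensen's inequality, because $(X_t-X)/\sqrt t$ is standard Gaussian.

Finally, $x^{(k)}=-\frac12(\partial_t-\frac12s\cdot\nabla)^{k-1}s$. This is a sum of nested applications of derivatives of $s$ to vectors, with total weight $2k-1$ and no traces. Thus $\|x^{(k)}(t)\|\le Ct^{1/2-k}M_{2k-1}(t,x(t))$, and $x(t)$ has the law of $X_t$. ∎

### A.4 Proof of Lemma 4

By (1), $F_r$ is injective and
$$\det\nabla F_r\ge(1-r/2t)^d\ge(1-r/t)^{d/2}.$$
Write $\mathbb E_x$ for expectation given $X_t=x$. The point $y=F_r(x)$ lies on the segment from $x$ to $\mathbb E_xX$, so $\mathbb E_x\|X-y\|^2\le\mathbb E_x\|X-x\|^2$. By Jensen's inequality,
$$(1-r/t)^{d/2}\,\frac{p_{t-r}(y)}{p_t(x)}=\mathbb E_x\exp\Big(\frac{\|X-x\|^2}{2t}-\frac{\|X-y\|^2}{2(t-r)}\Big)\ge e^{-\eta Q(x)/2}.$$
Hence $p_t\le2\,(p_{t-r}\circ F_r)\det\nabla F_r$ wherever $\eta Q\le1$. A change of variables concludes. ∎

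### A.5 Proof of Lemma 5

Regard $\xi,k_1,\dots,k_m\in\mathbb R^{m+1}$ as free vectors. The quantities
$$g_i=2\langle k_i,\xi_i\rangle,\qquad f=K\Big\|\xi+\sum_jb_jk_j\Big\|^2-\|\xi\|^2$$
are linear in their Gram matrix, which ranges over all positive semi-definite matrices. If every $g_i$ is positive, the matrices $Z_i=k_ik_i^\top/\langle k_i,\xi_i\rangle$ satisfy $Z_i\xi_i=k_i$, and so $f\ge0$.

The convex cone of vectors $(g_1,\dots,g_m,-f)$ therefore misses the open positive orthant. By separation, $\mu_0f\ge\sum_i\mu_ig_i$ for some nonnegative multipliers that are not all zero. Taking each $k_i$ to be a small positive multiple of $\xi\ne0$ makes all the $g_i$ positive. Hence $\mu_0>0$, and we normalize it to $1$.

For scalar variables, $f-\sum_i\mu_ig_i$ is then a nonnegative quadratic form. Write it as $\|\xi W_0+\sum_ik_iW_i\|^2$ and compare coefficients. ∎

### A.6 Proof of Lemma 6

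Let $n$ be the total number of queries and let $\delta>0$ be small. We first construct a law $\sum_{j\le n}w_j\delta_{\bar x_j}$ on $\mathbb R^2$ and a seed such that the posterior probability $P_{ij}$ of label $j$ at query $i$ satisfies
$$P_{ii}\ge1-\delta\quad\text{for all }i. \tag{4}$$

**Step 1: separating noise levels.** The point of query $i$ is $\lambda_i$ times the seed, plus a fixed linear combination of earlier denoiser values. We claim that
$$t_{(i)}>t_{(j)}\ \Longrightarrow\ \lambda_i/t_{(i)}<\lambda_j/t_{(j)}. \tag{5}$$
For Algorithm 3, this holds because $\lambda_i=\sqrt{t_{(i)}/T}$. For Algorithm 2, the $\lambda_i$ are obtained by running the scheme with $D=0$. Over three consecutive steps starting at level $t$ with value $\lambda>0$, this gives
$$\frac{\lambda_i}{t_{(i)}}=\frac\lambda t\Big(1+\frac{t-t_{(i)}}{2t}+O(h^2)\Big).$$
Two consecutive distinct levels differ by at least $ch$, and their queries lie in at most three consecutive steps. So (5) holds for large $N$.

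Number the distinct levels in decreasing order, and let $\ell(j)$ be the number of $t_{(j)}$. By (5), we can choose intercepts $\chi_\ell$ so that, among the lines $r\mapsto r\ell/n+\chi_\ell$, line $\ell(i)$ is strictly the highest at $r=\lambda_i/t_{(i)}$. It suffices to make consecutive lines cross between the corresponding groups of values.

Take the seed $(A,0)$, atoms $\bar x_j=(\ell(j)/n,\tilde\alpha_j)$ and weights $w_j\propto e^{A\chi_{\ell(j)}}w_j'$. Denoiser values stay in the convex hull of the atoms. So, as $A\to\infty$, the unnormalized log-posterior of label $j$ at query $i$ is
$$A\Big(\frac{\lambda_i}{t_{(i)}}\frac{\ell(j)}n+\chi_{\ell(j)}\Big)+O(1).$$
The posterior thus concentrates on the labels with $\ell(j)=\ell(i)$, uniformly for bounded $\tilde\alpha$ and $\log w'$. Among these labels, only the second coordinate matters. Algorithm 3 has one query per level, so (4) is proved in that case.

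**Step 2: separating Runge–Kutta queries at the same level.** View the $N$ steps as a single tableau $(\bar a_{ij})$. Its rows are distinct, because the original rows are distinct and $b_m\ne0$. Suppose the second coordinates of the denoiser values are $\alpha_1,\alpha_2,\dots$. Then those of the queries are
$$y_i=h\sum_{j<i}\bar a_{ij}\frac{\alpha_j-y_j}{2t_{(j)}}.$$
Given $\varrho>0$, we choose $\alpha_j\in[-\varrho,\varrho]$ so that any two queries $i\neq i'$ at the same level satisfy
$$|y_i-y_{i'}|\ge c\varrho h,\qquad(\alpha_i-\alpha_{i'})\operatorname{sign}(y_i-y_{i'})\ge c\varrho, \tag{6}$$
where $c\le1$ depends only on the tableau and $T$.

To do so, assign each such pair to the last column $j$ in which its two rows differ. Then $y_i-y_{i'}$ depends only on $\alpha_1,\dots,\alpha_j$. It is affine in $\alpha_j$, with slope at least a constant times $h$ in absolute value. Queries at the same level lie in at most two consecutive steps, and $j$ lies in one of these. Hence a level has at most $2m$ queries, and a column receives at most $9m^2$ pairs.

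Now choose the $\alpha_j$ in order. When we reach $j$, the value $y_j$ is known and differs from the earlier $y_i$ at its level. The earlier $\alpha_i$ at that level cut $[-\varrho,\varrho]$ into gaps. We pick $\alpha_j$ in the middle third of the gap that keeps $\alpha$ increasing in $y$. This third has length at least $2\varrho3^{-2m}$. Each pair assigned to $j$ forbids an interval of length $O(c\varrho)$, so for small $c$ a valid choice remains. This proves (6).

Next let $\tilde\alpha$ range over the box $\|\tilde\alpha-\alpha\|_\infty\le c\varrho/4$. At each level $t$, order the labels by $y_j$. Choose $w'$, continuously in $\tilde\alpha$, so that consecutive lines
$$y\mapsto\log w_j'+(y\tilde\alpha_j-\tilde\alpha_j^2/2)/t$$
cross midway between consecutive $y_j$. By (6), line $i$ exceeds all the others at $y_i$ by at least $c^2\varrho^2h/(4T)$.

Run the sampler while forcing the second coordinate of query $i$ to equal $y_i$. Let $P(\tilde\alpha)$ be the resulting posterior matrix, which is continuous in $\tilde\alpha$. With $\varrho^2=C_\delta N$ and then $A$ large, (4) holds on the whole box. If $\delta\le c/16$, the map
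$$\tilde\alpha\mapsto\alpha+(I-P(\tilde\alpha))\tilde\alpha$$
sends the box to itself. Brouwer's theorem gives $\tilde\alpha$ with $P(\tilde\alpha)\tilde\alpha=\alpha$. The second coordinates of the denoiser values are then exactly the $\alpha_i$, so the unforced sampler makes the same queries. This proves (4).

**Step 3: inserting the covariances.** Let $\underline\sigma I\preccurlyeq S_i\preccurlyeq\bar\sigma I$ and take $\delta\le\underline\sigma/(4\bar\sigma)$. In the maximum row-sum norm, $\|P-I\|\le2\delta$, so $\|P^{-1}-I\|\le4\delta$. The matrices $\Sigma_j=\sum_i(P^{-1})_{ji}S_i$ therefore satisfy
$$0\preccurlyeq\Sigma_j\preccurlyeq2\bar\sigma I,\qquad\sum_jP_{ij}\Sigma_j=S_i.$$
Draw the label $j$ with probability $w_j$, and let $(\sigma_k,v_k)$ be orthonormal eigenpairs of $\Sigma_j$. With independent uniform signs, set
$$X=\Big(\sum_k\pm\sqrt{\sigma_k}\,v_k,\ \ \pm\sqrt{2d'\bar\sigma-\operatorname{tr}\Sigma_j},\ \ \bar x_j\Big).$$
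The first $d'+1$ coordinates have constant norm. At a query where they vanish, the signs remain uniform and the posterior of the label is that of the planar model. These coordinates of the denoiser then vanish too.

Starting from $(0,0,A,0)$, they therefore vanish at every query. The posterior covariance at query $i$ is block diagonal, with first block $S_i$. Finally, $\|X\|^2\le2d'\bar\sigma+1+4\varrho^2$ for Algorithm 2, which gives the last claim. ∎

### A.7 Proof of Proposition 7

Lemma 1 with $\delta_1=\delta_2=0$ shows that each step is a homeomorphism and that
$$\kappa(\Phi)\le\prod_n(1-\eta_n^2/4)^{-1/2}\le e^{\sum_n\eta_n^2/6}\le\sqrt2.$$
Set $\hat x_N=x(\epsilon)$ and $\hat x_n=H_n^{-1}(\hat x_{n+1})$. Fix a step from $t$ to $t'$, and note that $t'\ge t/2$. Put $x=x(t)$, $x^+=x(t')$, $e=s-s_\theta$ and $\mathcal G=\{\eta Q(x)\le1\}$. We apply Lemma 1 with a point $y$ that depends on whether $\mathcal G$ holds.

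**On $\mathcal G$,** take $y=F_h(x)$. With $g(r)=s(t-r,F_r(x))$,
$$\delta_1=\tfrac h2e(t,x),\qquad\delta_2=\Big[2(x^+-x)-\tfrac h2\big(g(0)+g(h)\big)\Big]+\tfrac h2e(t',y).$$
We have $g(0)=-2\dot x(t)$ and $g'(0)=2\ddot x(t)$. By Taylor's formula, the bracket has norm at most
$$h^2\int_{t'}^t\|x^{(3)}(v)\|\,dv+h^2\int_0^h\|g''(r)\|\,dr.$$
Lemma 3 gives
$$\|g''(r)\|\le Ct^{-5/2}\sum_{k=0}^2M_{5-k}(t-r,F_r(x))\,M_1(t,x)^k.$$
The Cauchy–Schwarz inequality and Lemmas 3 and 4 then yield $\|\mathbf 1_{\mathcal G}g''(r)\|_{L_2}\le C(d/t)^{5/2}$. Lemma 3 gives the same bound for $x^{(3)}$. Lemma 4 also gives $\|\mathbf 1_{\mathcal G}e(t',y)\|_{L_2}\le\sqrt2\,\varepsilon(t')$.

**Outside $\mathcal G$,** take $y=x^+$. Then
$$\delta_1=[x^+-x+h\dot x(t)]+\tfrac h2e(t,x),\qquad\delta_2=[x^+-x+h\dot x(t')]+\tfrac h2e(t',x^+).$$
Both brackets have $L_4$ norm at most $Ch^2(d/t)^{3/2}$. Moreover, $\|\mathbf 1_{\mathcal G^c}\|_{L_4}\le\eta\|Q(x)\|_{L_4}\le C\eta d$.

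**Summing the errors.** Combining the two cases,
$$\|\delta_1\|_{L_2}+\|\delta_2\|_{L_2}\le C\sqrt t\,d^{5/2}\eta^3+Ch\big(\varepsilon(t)+\varepsilon(t')\big).$$
Iterate Lemma 1 backwards from $x(t_N)-\hat x_N=0$. The accumulated factors are at most $\sqrt2$, and (2) concludes the proof. ∎

### A.8 Proof of Proposition 8

**The scheme contracts some direction.** Suppose that the hypothesis of Lemma 5 holds with $K=1$. Then $W_0=0$ and $b_i=\mu_i\ge0$. Put
$$\tau_i=\sum_{j\le i}b_j,\qquad\bar\tau_i=\frac{\tau_{i-1}+\tau_i}2,\qquad\phi_i=\tfrac12\|W_1+\dots+W_i\|^2.$$
The inner products in Lemma 5 give
$$\phi_i-\phi_{i-1}=b_i(\bar\tau_i-c_i),\qquad\phi_i+\phi_{i-1}\ge\tfrac14\|W_i\|^2=\tfrac14b_i^2.$$
By convexity of the square and summation by parts,
$$\begin{aligned}\sum_ib_i(1-c_i)^2&\ge\sum_ib_i(1-\bar\tau_i)^2+2\sum_i(1-\bar\tau_i)(\phi_i-\phi_{i-1})\\&=\frac13-\frac1{12}\sum_ib_i^3+\sum_ib_i(\phi_i+\phi_{i-1})\ \ge\ \frac13+\frac16\sum_ib_i^3.\end{aligned}$$
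Order three requires the left side to equal $1/3$, a contradiction.

For a two-stage scheme of order two, $\phi_2=\frac12-\sum_ib_ic_i=0$. Then $W_1=-W_2$, so $b_1=b_2=\frac12$ and $c_2=1$. This is Heun's scheme, which was excluded.

In both cases, some $Z_1,\dots,Z_m\succcurlyeq0$ make the least singular value of $J(Z)$ smaller than a number $\vartheta<1$. By continuity, we can take them positive definite.

**Realization.** By scaling, assume $\epsilon=1$. To stage $i$ of step $n$, at level $t$, attach the matrix $S=2t^2O_nZ_iO_n^\top/h$, where $O_n$ is orthogonal. Under Lemma 6, $\frac h2\nabla s$ acts on $\mathbb R^{m+1}$ as $O_n(Z_i-\frac h{2t}I)O_n^\top$. The Jacobian of step $n$ thus acts as $O_nJ_nO_n^\top$, where $J_n=J(Z)+O(h)$ does not depend on the rotations.

For large $N$, each $J_n$ has a singular value at most $\vartheta$. Fix $\xi\neq0$, and choose the $O_n$ successively so that the current image of $\xi$ is the most contracted direction of step $n$. Apply Lemma 6 with these choices. We obtain $\|\nabla\Phi\,\xi\|\le\vartheta^N\|\xi\|$ and $\|X\|^2\le CN$. Hence $\kappa(\Phi)\ge T^{-1/2}\vartheta^{-N}$. ∎

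**Singular Jacobians.** With $d'=1$, Lemma 6 lets the scalars $\zeta_i=\frac h2\nabla s$ take any values above $-h/(2t_{(i)})$. Fix a small $\zeta_2<0$. The midpoint multiplier $1+\zeta_2(1+\zeta_1/2)$ vanishes for some $\zeta_1>0$. For the fourth-order method, take $\zeta_4=0$ and $\zeta_1=\zeta_3=r$. The multiplier is then a quadratic in $r$, positive at $0$, with leading coefficient $\zeta_2/12<0$. It therefore has a positive root.

### A.9 Proof of Proposition 9

Let $r_l=\sum_{j<l}\beta_j$, so that $r_l=1$ for $l\ge L$ and $z_i=z_0+\sum_{j<i}r_{i-j}k_j$. Let $\bar r_l=r_1+\dots+r_l$. The order conditions give, for $n\ge L$,
$$n^2-2\sum_{l=0}^{n-1}\bar r_l=n^2-\sum_j\beta_j(n-j)(n-j-1)=\frac16. \tag{7}$$

**One block contracts.** Consider $3L$ steps with arbitrary Jacobians, followed by $L$ steps with zero Jacobian. The linearization of this block is $J(Z)$ for the tableau $a_{ij}=r_{i-j}$, $b_j=1$, with $3L$ stages.

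Let $\delta=1/(400L)$, and suppose that the hypothesis of Lemma 5 holds with $K=1+\delta^2$. Divide its vectors by $\sqrt K$ and put $e_i=\langle W_0,W_i\rangle$. Then
$$\|W_0\|\le\delta,\qquad\|W_i\|=1,\qquad\langle W_i,W_j\rangle=1-(1-e_i)r_{i-j}\quad(j<i).$$
For an interval $I\subset\{1,\dots,3L\}$, let $W_I=\sum_{i\in I}W_i$, and let $S=\max_I\|W_I\|\ge1$. For $l<3L$,
$$(1-e_{l+1})\bar r_l=l-\langle W_{l+1},W_{\{1,\dots,l\}}\rangle,$$
so $|\bar r_l-l|\le4S$. If $I=\{p,\dots,p+n-1\}$ has length $n\ge L$, then (7) gives
$$\|W_I\|^2=\frac16+2\Big\langle W_0,\sum_{l<n}\bar r_lW_{p+l}\Big\rangle.$$
The vector $\sum_llW_{p+l}$ is a sum of fewer than $n$ interval sums, so its norm is at most $nS$. The remainder $\sum_l(\bar r_l-l)W_{p+l}$ has norm at most $4nS$. Hence $\|W_I\|^2\le\frac16+30L\delta S$.

Every interval shorter than $L$ is the difference of two intervals of length at least $L$. Therefore
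$$S^2\le4\big(\tfrac16+30L\delta S\big)=\tfrac23+\tfrac3{10}S,$$
which is impossible for $S\ge1$. So some $Z_i\succcurlyeq0$ give $J(Z)$ a singular value below $(1+\delta^2)^{-1/2}$.

**Repeating the block.** Use zero Jacobians for the first $L$ steps, then $B=\lfloor(N-L)/4L\rfloor\ge N/(9L)$ copies of the block, then zero Jacobians again. Rotate the copies as in Appendix A.8. The linearized map $z_0\mapsto z_N$ shrinks some vector by a factor below $(1+\delta^2)^{-B/2}$.

The Jacobian of $z_n\mapsto k_n$ is $\omega_n\nabla D/u_n$, and $\omega_n>0$ for $n\ge1$. Lemma 6 therefore realizes these Jacobians to any precision. We obtain $\kappa(\Phi)\ge(1+\delta^2)^{B/2}\ge e^{cN/L^3}$. ∎

### A.10 Proof of Proposition 10

The difference of two runs satisfies the hypotheses of Lemma 2 with $\rho=0$, by Assumption B. This gives the bound on $\kappa$ and the homeomorphism property.

For the error bound, let $z(\tau)=u(\tau)\,x(u(\tau)^{-2})$, extended by a constant for $\tau<0$. Since $\gamma=q+2$, it is $C^{q+1}$ on $(-\infty,1]$. The $k$-th derivative of $x$ with respect to $\log u$ is a linear combination of $t^jx^{(j)}(t)$ for $1\le j\le k$. Also $\|z\|_{L_2}\le R/\sqrt\epsilon+\sqrt d$. Lemma 3 and the chain rule give
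$$\sup_{\tau\le1}\|z^{(q+1)}(\tau)\|_{L_2}\le C_q\Gamma,\qquad\Gamma=(1+\Lambda)^{q+1}\big(d^{q+1/2}+R/\sqrt\epsilon\big).$$

Let $(\hat z_n)$ be the run that ends at $z(1)$. Put
$$\xi_n=z(n/N)-\hat z_n,\qquad k_n=\omega_n\big[D_\theta(t_n,x(t_n))-D_\theta(t_n,\hat z_n/u_n)\big].$$
Lemma 2 applies with
$$\rho_n=\Big[z\big(\tfrac{n+1}N\big)-z\big(\tfrac nN\big)-\frac1N\sum_j\beta_jz'\big(\tfrac{n-j}N\big)\Big]+\sum_{j\le n}\beta_j\omega_{n-j}(D-D_\theta)\big(t_{n-j},x(t_{n-j})\big).$$
The bracket vanishes on polynomials of degree at most $q$. By Taylor's formula and $\sum_j|\beta_j|j^q\le C_qL^{q-2}$, its $L_2$ norm is at most $C_q\Gamma N^{-q-1}L^{q-2}$.

For the second sum, we use $\omega_nt_n\le\gamma\Lambda\sqrt{t_n}/N$, $\sum_j|\beta_j|\le3$ and Young's inequality. Altogether,
$$\Big(N\sum_n\|\rho_n\|_{L_2}^2\Big)^{1/2}\le C_q\Gamma N^{-q}L^{q-2}+C_q\Lambda\Big(\frac1N\sum_nt_n\varepsilon(t_n)^2\Big)^{1/2}.$$
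Since $\xi_N=0$ and $N\le L^3\le8N$, Lemma 2 bounds $\|\xi_0\|_{L_2}$ by $C_q$ times this quantity. We conclude with (2). ∎

## Appendix B. Explosion of the Encoder: Proof of Proposition 11

As in the explosion example of Beyler and Bach (2025), the harmful part of the perturbation sits in the tails. Here it is also monotone and Lipschitz. We identify $\mathbb R^2$ with $\mathbb C$.

**A contracting block.** With $r_0=0$, the matrix $\mathsf C=(1-r_{|i-j|})_{1\le i,j\le L+1}$ is not positive semi-definite. Otherwise, it would be the Gram matrix of unit vectors whose partial sums of lengths $L$ and $L+1$ both have squared norm $1/6$, by (7). This is impossible, since $2/\sqrt6<1$.

Take a real vector $\chi$ with $\chi^\top\mathsf C\chi<0$. Use $k_j=\zeta_jz_j$ with $\zeta_j=\mathrm i\vartheta\chi_j$ for $L+1$ steps, followed by $L$ steps with $k_j=0$. This block multiplies the state by a number $J$ with
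$$|J|^2=1+\vartheta^2\chi^\top\mathsf C\chi+O(\vartheta^3).$$
Fix a small $\vartheta$, and then add a much smaller positive real part to each $\zeta_j$. We obtain $0<|J|<1$, and every state within the block has at least half the modulus of the initial one. After $L$ idle steps, repeat the block $B\ge cN$ times.

**A monotone cutoff.** Let $\psi_1,\psi_2$ be smooth and nondecreasing, with $\psi_1$ rising from $0$ to $1$ on $[1,2]$ and $\psi_2$ rising from $0$ to $1$ on $[2,A]$. For a large constant $A$, we can ensure $r\psi_2'(r)|\operatorname{Im}\zeta_j|\le\operatorname{Re}\zeta_j$ for all $r$ and $j$. At a step with coefficient $\zeta$, define
$$\omega_nD_\theta(t_n,z/u_n)=\big[\psi_1(|z|/\varrho)\operatorname{Re}\zeta+\mathrm i\,\psi_2(|z|/\varrho)\operatorname{Im}\zeta\big]z.$$
At all other noise levels, let $D_\theta=0$.

The first term is the gradient of a convex function, and its Jacobian is $(\operatorname{Re}\zeta)I$ wherever the second term is nonzero. The Jacobian of the second term is skew-symmetric, up to a matrix of norm at most $\operatorname{Re}\zeta$. So $D_\theta(t,\cdot)$ is monotone, smooth and Lipschitz.

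**The two estimates.** The true denoiser is zero, and $\omega_n\ge cN^{-\gamma}$ for $n\ge1$. Gaussian tail bounds give $\varepsilon(t_n)\le CN^\gamma e^{-\varrho^2/8}$.

If $|z|\ge2A\varrho$, the run started at $J^{-B}z$ never meets the cutoff, and it ends at $z$. The variable $X_\epsilon/\sqrt\epsilon$ lies in this region with probability $e^{-2A^2\varrho^2}$. Hence, if $\Phi$ is a homeomorphism,
$$\mathcal E(\Phi)\ge2A\varrho\,|J|^{-B}e^{-A^2\varrho^2}-\sqrt2.$$
Taking $\varrho^2=c'N$ with $c'$ small proves both claims. ∎
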